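# PARTIAL C¹ REGULARITY FOR QUASI-LINEAR ELLIPTIC EQUATIONS WITH NONSMOOTH MONOTONE FLUX

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study locally Lipschitz solutions of $-\operatorname{div}A(\nabla y)=u$ in dimension $n\ge2$, with $u\in L^q$, $q>n$. Let $A$ be locally bounded and monotone, and let the logarithm of its modulus of monotonicity be integrable. We prove that $\nabla y$ is continuous wherever $y$ is differentiable, and that the remaining points form an $\mathcal H^{n-1}$-null set. Neither continuity nor uniform ellipticity of $A$ is assumed anywhere. For separable fluxes with strictly increasing, locally absolutely continuous components, no condition on the modulus is needed and the singular set is $\mathcal H^{n-2}$-null. This includes the orthotropic equation with arbitrary exponents $p_i>1$. For a general continuous flux, strict monotonicity alone is not enough: we construct a planar solution with bounded $u$ whose singular set has positive area.

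**KEY WORDS AND PHRASES:** Quasi-linear equation, Monotone flux, Partial regularity, Optimal control.

**2020 AMS SUBJECT CLASSIFICATION CODES:** 35J70, 35B65, 49N60, 49J20.

## 1. INTRODUCTION

Let $\Omega\subset R^n$ be open, $2\le n<q<\infty$, and $u\in L^q_{loc}(\Omega)$. We study the equation

$$-\operatorname{div}\sigma=u,\qquad \sigma(x)\in A(\nabla y(x))\quad\text{a.e. in }\Omega. \tag{1.1}$$

The flux $A$ may be multivalued and is bounded on bounded sets. A *solution* is a locally Lipschitz function $y$ for which (1.1) holds in distributions with some measurable $\sigma$. We use either of two hypotheses.

**(A)** For each $L>0$ there is a nondecreasing $m:(0,\infty)\to(0,\infty)$ such that

$$(\sigma-\sigma')\cdot(\xi-\xi')\ge m(|\xi-\xi'|)\,|\xi-\xi'| \tag{1.2}$$

whenever $\xi\ne\xi'$, $|\xi|,|\xi'|\le L$, $\sigma\in A(\xi)$, $\sigma'\in A(\xi')$, and

$$\int_0^1\log^+\frac1{m(s)}\,ds<\infty. \tag{1.3}$$

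**(B)** $A(\xi)=(a_1(\xi_1),\dots,a_n(\xi_n))$, where each $a_i:R\to R$ is strictly increasing and locally absolutely continuous.

Condition (1.3) allows every power of $s$, and also $m(s)=\exp(-s^{-\beta})$ with $0<\beta<1$. In (A) the flux need not be a gradient. The model for (B) is

$$-\sum_{i=1}^n\big(|y_{x_i}|^{p_i-2}y_{x_i}\big)_{x_i}=u,\qquad 1<p_i<\infty. \tag{1.4}$$

A point $x$ is *regular* if the essential oscillation of $\nabla y$ on $B_r(x)$ tends to zero with $r$. At such a point $y$ is differentiable, and $\nabla y$ is continuous relative to the set where it exists. The other points form the singular set $\Sigma$.

Gong and Fei [9] studied the control of the separable equation, with $a_i$ locally Lipschitz, strongly monotone and of polynomial growth. Their assumptions give uniform ellipticity on bounded sets of gradients. We ask what regularity the states keep when this ellipticity is lost.

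Savin [13] and Colombo and Figalli [5] obtain regularity at slopes near which the equation is smooth and elliptic. De Silva and Savin [6] and Lacombe and Lamy [10] proved $C^1$ regularity in the plane under restrictions on the set of degenerate slopes. Mooney [12] found a Lipschitz, non-$C^1$ minimizer of a uniformly convex functional in $R^4$, so $\Sigma$ can be nonempty under (A).

For (1.4) with $u=0$, bounded solutions are locally Lipschitz if all $p_i\ge2$ [3] or all $p_i\le2$ [4]. Continuity of the gradient in the plane, for equal exponents, is due to Bousquet and Brasco [2]. In higher dimensions it was recently proved when all $p_i\ge2$ [15], [16]. For $1<p<2$ and $n\ge3$, we know of no earlier result giving continuity of the gradient even almost everywhere.

Here we prove the following.

1) Under (A) or (B), a solution close to an affine function has gradient uniformly close to its slope, however degenerate $A$ is at that slope. Hence every point of differentiability is regular (Theorem 2.3, Corollary 2.4).

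2) Under (A), $\mathcal H^{n-1}(\Sigma)=0$. Under (B), $\mathcal H^{n-2}(\Sigma)=0$ (Theorems 3.1 and 3.3).

3) Condition (1.3) cannot be dropped from (A) (Theorem 4.1).

Section 5 returns to the control problem of [9], for convex domains and bounded controls. We do not prove that $\Sigma$ is closed, that it is empty under (B) when $n\ge3$, or that (1.3) is the weakest possible condition.

The idea is to compare difference quotients of steps $t$ and $2t$. If the first exceeds the supremum of the second, it does so on a thin set, and the equation then forces the excess to be small. The excesses are summable over dyadic $t$. The truncations are De Giorgi's. In case (B) we also treat the step as a new variable, a device of Kruzhkov used for anisotropic equations in [14].

## 2. THE GRADIENT OF A FLAT SOLUTION

In this section $y$ is a solution in $B_2$, and

$$|\nabla y|\le L,\qquad |\sigma|\le L,\qquad \|u\|_{L^q(B_2)}\le L. \tag{2.1}$$

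The constants $C,c>0$ depend only on $A,n,q,L$. Fix $e\in\{\pm e_1,\dots,\pm e_n\}$ and write

$$\Delta_zf=f(\cdot+z)-f,\qquad D_ty=t^{-1}\Delta_{te}y,\qquad Q_z=\Delta_z\sigma\cdot\Delta_z\nabla y\ \ge0 .$$

Subtract (1.1) from its translate and test with $(\Delta_zy-k)_+\eta$, where $k\in R$ and $\eta\ge0$ is a cutoff. This gives

$$\int_{\{\Delta_zy>k\}}Q_z\,\eta\,dx=\int(\Delta_zy-k)_+\,(\eta\,\Delta_zu-\Delta_z\sigma\cdot\nabla\eta)\,dx. \tag{2.2}$$

Put $\theta=(q-n)/(4q)$. In both cases we shall find numbers $Y_j\ge0$ with

$$Y_0\le C,\qquad Y_{j+1}\le Ct^{1-2\theta}\,Y_j^{1-1/q}. \tag{2.3}$$

By induction, $Y_j\le C_jt^{\lambda_j}$ with $\lambda_j=\frac{q+n}2\big(1-(1-1/q)^j\big)$. Fix $J$ with $\lambda_J>n$, and set $\gamma=\min\{\theta,(\lambda_J-n)/(n+2)\}$. Then (2.3) implies

$$Y_J\le Ct^{\,n+(n+2)\gamma}. \tag{2.4}$$

Let $x_0\in B_{3/2}$ and $\rho=t^\theta$, with $t$ so small that $(2J+3)\rho<1/2$. Note that $t\le\rho$. For $0\le j\le J$, let $B^j$ be the ball with center $x_0$ and radius $(2J+1-2j)\rho$. For $j<J$, choose a Lipschitz function $0\le\eta_j\le1$ which vanishes outside $B^j$, equals $1$ on the $\rho$-neighborhood of $B^{j+1}$, and satisfies $|\nabla\eta_j|\le1/\rho$.

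### 2.1 HALVING THE STEP UNDER (A)

Let $\kappa(\rho)$ be the measure of $\{s\in(0,2L]:m(s)<\rho\}$. If $\kappa(\rho)<s\le2L$, then $m(s)\ge\rho$. So (1.2) gives

$$\rho\,\big(|\Delta_z\nabla y|-\kappa(\rho)\big)_+\le Q_z . \tag{2.5}$$

Fubini's theorem and (1.3) give

$$\sum_{j\ge1}\kappa(2^{-\theta j})\le\frac1{\theta\log2}\int_0^{2L}\log^+\frac1{m(s)}\,ds<\infty. \tag{2.6}$$

**LEMMA 2.1.** Assume (A). If $|M|\le L+3$ and $D_{2t}y\le M$ on $B^0$, then

$$D_ty(x_0)\le M+J\kappa(\rho)+Ct^\gamma .$$

**PROOF.** Write $v=D_ty$, $\kappa=\kappa(\rho)$ and $\zeta=\Delta_{te}\nabla y=t\nabla v$. The hypothesis says that

$$v(x)+v(x+te)\le2M\qquad\text{for }x\in B^0 .$$

Let $k\ge M$. If $v(x)>k$, then $v(x+te)<k$. Integrating the derivative of $(v-k)_+$ along the segment between these points, we get for a.e. $x\in B^0$

$$(v(x)-k)_+\le\frac1t\int_0^t\big(|\zeta|\,1_{\{v>k\}}\big)(x+se)\,ds .$$

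Since $|\zeta|\le\kappa+(|\zeta|-\kappa)_+$, inequality (2.5) yields

$$(v(x)-k-\kappa)_+\le\frac1{\rho t}\int_0^t\big(Q_{te}\,1_{\{v>k\}}\big)(x+se)\,ds. \tag{2.7}$$

Define $Y_j=\int_{B^j}(v-M-j\kappa)_+\,dx$. Take $k=M+j\kappa$, integrate (2.7) over $B^{j+1}$, and apply (2.2) at the level $tk$:

$$Y_{j+1}\le\frac1\rho\int_{\{v>k\}}Q_{te}\,\eta_j\,dx\le\frac t\rho\int_{B^j}(v-k)_+\Big(|\Delta_{te}u|+\frac{2L}\rho\Big)dx .$$

As $(v-k)_+\le C$, Hölder's inequality gives (2.3), and hence (2.4).

Suppose that $h=v(x_0)-M-J\kappa$ is positive. We have $h\le C$ and $|\nabla v|\le2L/t$. Thus $v-M-J\kappa\ge h/2$ on a ball of radius $cht$ inside $B^J$. Therefore $h^{n+1}t^n\le CY_J$, and (2.4) gives $h\le Ct^\gamma$. ∎

### 2.2 HALVING THE STEP UNDER (B)

Put $a=a_i$ if $e=e_i$, and $a(s)=-a_i(-s)$ if $e=-e_i$.

**LEMMA 2.2.** Assume (B). Let $|M|,|M'|\le L+3$ and $a(M')-a(M)\ge\rho$. If $D_{2t}y\le M$ on $B^0$, then

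$$D_ty(x_0)\le M'+Ct^\gamma .$$

**PROOF.** Let $b$ be the affine function with $b(0)=a(M')$ and $b(2t)=a(M)$. Then $-2b'\ge\rho/t$. For $0\le s\le2t$ define

$$\Psi(s)=\int_0^sa^{-1}(b(r))\,dr,\qquad W(x,s)=\Delta_{se}y(x)-\Psi(s).$$

Since $M\le\Psi'\le M'$, the function $W_+$ vanishes on $B^0\times\{0,2t\}$.

Write $\xi^-=\partial_ey(x)$, $\xi^+=\partial_ey(x+se)$ and $a^\pm=a(\xi^\pm)$. In distributions,

$$\partial_sa^-=0,\qquad(\partial_s-\partial_e)a^+=0,$$
$$\partial_sW=\xi^+-\Psi',\qquad(\partial_s-\partial_e)W=\xi^--\Psi' .$$

In particular $-2b'=\partial_s(a^--b)+(\partial_s-\partial_e)(a^+-b)$. Testing this identity with $W_+\eta_j$, we obtain

$$-2b'\iint W_+\eta_j=\iint_{\{W>0\}}S\,\eta_j+\iint(a^+-b)\,W_+\,\partial_e\eta_j, \tag{2.8}$$

where

$$S=-(a^--b)(\xi^+-\Psi')-(a^+-b)(\xi^--\Psi').$$

Because $b=a(\Psi')$, both products $(a^\pm-b)(\xi^\pm-\Psi')$ are nonnegative. Adding them to $S$ shows that

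$$S\le(a^+-a^-)(\xi^+-\xi^-)\le Q_{se}. \tag{2.9}$$

The last inequality holds because $Q_{se}$ is a sum of $n$ nonnegative terms, of which this is one.

Now apply (2.2), for each $s$, with $z=se$ and $k=\Psi(s)$. From (2.8) and (2.9) we get

$$\frac\rho t\iint W_+\eta_j\le\int_0^{2t}\!\!\int_{B^j}W_+\Big(|\Delta_{se}u|+\frac C\rho\Big)dx\,ds .$$

Set $Y_j=t^{-2}\int_0^{2t}\int_{B^j}W_+\,dx\,ds$. Since $W_+\le Ct$, Hölder's inequality for the measure $dx\,ds/t$ gives (2.3).

Suppose that $W(x_0,t)=ht>0$. The function $W$ is $C$-Lipschitz, so $W\ge ht/2$ on an $(n+1)$-dimensional ball of radius $cht$ inside $B^J\times(0,2t)$. Hence $h^{n+2}t^n\le CY_J$, and $h\le Ct^\gamma$ by (2.4). Since $\Psi(t)\le M't$, the lemma follows. ∎

### 2.3 SUMMATION OVER THE SCALES

**THEOREM 2.3.** Assume (A) or (B). For every $\epsilon>0$ there is $\delta>0$, depending only on $\epsilon,A,n,q,L$, with the following property. If $y$ is a solution satisfying (2.1), and $|y-\ell|\le\delta$ in $B_2$ for an affine function $\ell$, then

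$$|\nabla y-\nabla\ell|\le\epsilon\quad\text{a.e. in }B_1 .$$

**PROOF.** In case (A), call every $\mu\in[-L-2,L+2]$ *admissible*. In case (B), call such a $\mu$ admissible for $e$ if $a$ has a finite positive derivative at $\mu$. These numbers are dense in $[-L-2,L+2]$, because $a$ is absolutely continuous and strictly increasing. Let $t_j=2^{-j}$.

**STEP 1.** For admissible $\mu$ there are numbers $M_j\le\mu$ with $M_j\to\mu$ such that, for all large $j$ and all $x_0\in B_{3/2}$,

$$D_{t_{j-1}}y\le M_{j-1}\ \text{ on }B_{(2J+1)t_j^\theta}(x_0)\quad\Longrightarrow\quad D_{t_j}y(x_0)\le M_j. \tag{2.10}$$

In case (A) take

$$M_j=\mu-\sum_{i>j}\big(J\kappa(t_i^\theta)+Ct_i^\gamma\big).$$

The series converges by (2.6), and (2.10) is Lemma 2.1.

In case (B) take $M_j=\mu-t_j^{\gamma/2}$ and $M'=(M_{j-1}+M_j)/2$. Then $M'-M_{j-1}=M_j-M'=c_0t_j^{\gamma/2}$ with a fixed $c_0>0$. For large $j$,

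$$a(M')-a(M_{j-1})=\big(c_0a'(\mu)+o(1)\big)t_j^{\gamma/2}\ge t_j^\theta,\qquad M'+Ct_j^\gamma\le M_j .$$

So (2.10) follows from Lemma 2.2. In both cases the threshold for $j$ is independent of $y$.

**STEP 2.** Let $0<\epsilon<1/3$. Choose $j_0$ beyond that threshold, with $M_{j_0}\ge\mu-\epsilon$ and $(2J+1)\sum_{j>j_0}t_j^\theta<1/2$. Suppose that $D_{t_{j_0}}y\le\mu-\epsilon$ on $B_{3/2}$. Applying (2.10) on shrinking balls, we get $D_{t_j}y\le\mu$ on $B_1$ for every $j\ge j_0$. Thus

$$D_{t_{j_0}}y\le\mu-\epsilon\ \text{ on }B_{3/2}\quad\Longrightarrow\quad\partial_ey\le\mu\ \text{ a.e. on }B_1. \tag{2.11}$$

**STEP 3.** For each $e$, choose a finite set of admissible numbers meeting every subinterval of $[-L-2,L+2]$ of length $\epsilon$. One $j_0$ serves all of them. Put $\delta=\epsilon t_{j_0}/2$.

If $|y-\ell|\le\delta$, then $|\nabla\ell|\le L+1$ and $D_{t_{j_0}}y\le\partial_e\ell+\epsilon$ on $B_{3/2}$. Apply (2.11) with a chosen $\mu\in[\partial_e\ell+2\epsilon,\partial_e\ell+3\epsilon]$. We obtain $\partial_e(y-\ell)\le3\epsilon$ a.e. in $B_1$ for all $2n$ directions $e$. Replacing $\epsilon$ by $\epsilon/(3\sqrt n)$ completes the proof. ∎

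For a solution in $\Omega$ and $x_0\in\Omega$, put

$$y_r(x)=\frac{y(x_0+rx)-y(x_0)}r .$$

This function solves (1.1) with the same $A$ and with right side $ru(x_0+rx)$. Since $q>n$, it satisfies (2.1) for small $r$, with $L$ locally uniform in $x_0$. A *blow-up* at $x_0$ is a locally uniform limit of $y_r$ along a sequence $r\to0$.

**COROLLARY 2.4.** Assume (A) or (B), and let $y$ be a solution in $\Omega$. The following are equivalent:

1) $x_0$ is regular;

2) $y$ is differentiable at $x_0$;

3) some blow-up at $x_0$ is affine.

In particular, an everywhere differentiable solution is of class $C^1$.

**PROOF.** The implications 1) ⇒ 2) ⇒ 3) are immediate. If 3) holds, Theorem 2.3 gives, for each $\epsilon$, a ball around $x_0$ on which the essential oscillation of $\nabla y$ is at most $2\epsilon$. This is 1). ∎

## 3. THE SIZE OF THE SINGULAR SET

### 3.1 MONOTONE FLUXES

**THEOREM 3.1.** Assume (A), and let $y$ be a solution in $\Omega$. Then

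$$\mathcal H^{n-1}(\Sigma)=0 .$$

If there is $p\ge2$ such that (1.2) holds for each $L$ with $m(s)=c_Ls^{p-1}$, then $\Sigma$ has Hausdorff dimension at most $n-\frac p{p-1}$. For a strongly monotone flux this bound is $n-2$.

**PROOF.** Fix a compact set $K\subset\Omega$ and $\eta\in C_0^\infty(\Omega)$ with $0\le\eta\le1$ and $\eta=1$ near $K$. For the first assertion take $p=2$. Write $p'=p/(p-1)$. Constants may now depend on $y$, $u$ and $\eta$.

**STEP 1.** For small $z$, testing the differenced equation with $\eta^p\Delta_zy$ gives

$$E(z):=\int\eta^pQ_z=\int\chi_0\,\Delta_zu-\int\chi\cdot\Delta_z\sigma,$$

where $\chi_0=\eta^p\Delta_zy$ and $\chi=\Delta_zy\,\nabla(\eta^p)$. These functions satisfy

$$|\nabla\chi_0|+|\nabla\chi|\le C\big(\eta|\Delta_z\nabla y|+|z|\big).$$

We move the differences onto $\chi_0$ and $\chi$, in the spirit of Fonseca and Fusco [8]. Since $u,\sigma\in L^{p'}_{loc}$,

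$$E(z)\le C|z|\,\big(\|\eta\Delta_z\nabla y\|_{L^p}+|z|\big).$$

Continuity of translations in $L^p$ gives $E(z)=o(|z|)$. In the power case we also have $\|\eta\Delta_z\nabla y\|_{L^p}^p\le CE(z)$, so Young's inequality gives $E(z)\le C|z|^{p'}$.

**STEP 2.** Let $\Sigma_\epsilon$ be the set of $x_0\in K$ such that the essential oscillation of $\nabla y$ exceeds $2\epsilon$ on every ball around $x_0$. Let $x_0\in\Sigma_\epsilon$ and let $r$ be small. By Theorem 2.3, the uniform distance in $B_2$ from $y_r$ to every affine function exceeds $\delta$.

Put $B=B_{2r}(x_0)$. Poincaré's inequality and the Lipschitz bound give $c_1>0$, independent of $x_0$ and $r$, such that

$$\int_B\int_B|\nabla y(x)-\nabla y(x')|\,dx\,dx'\ge2c_1|B|^2 .$$

By (1.2), $Q_z\ge m(c_1)(|\Delta_z\nabla y|-c_1)$. It follows that

$$\int_{|z|<4r}\int_BQ_z\,dx\,dz\ge c_2r^{2n},\qquad c_2>0 .$$

Take a maximal disjoint family of such balls, with $N(r)$ members. Summation gives

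$$N(r)\le C_\epsilon\, r^{-n}\sup_{|z|<4r}E(z).$$

The doubled balls cover $\Sigma_\epsilon$. By Step 1, $N(r)=o(r^{1-n})$, and in the power case $N(r)=O(r^{p'-n})$. Since $\Sigma$ is a countable union of sets of the form $\Sigma_\epsilon$, both assertions follow. ∎

### 3.2 SEPARABLE FLUXES

In case (B), the classical integration by parts for second derivatives (see [11]) controls each term of the equation separately.

**LEMMA 3.2.** Assume (B), and let $y$ be a solution. Then $\partial_i\sigma_i\in L^2_{loc}(\Omega)$ for each $i$, where $\sigma_i=a_i(y_{x_i})$.

**PROOF.** Let $B\Subset\Omega$ be a ball on which $|\nabla y|\le L$. Redefine $a_i$ outside $[-L,L]$ by continuing it with slope $1$. Let $a_i^k$ be a mollification of $a_i$ at scale $1/k$, plus the function $s/k$. Then

$$1/k\le(a_i^k)'\le C_k,\qquad|a_i^k(s)-a_i(s)|\le\epsilon_k(1+|s|),\qquad\epsilon_k\to0 .$$

Take smooth $u^k\to u$ in $L^2(B)$. Let $y^k\in y+H_0^1(B)$ solve the equation with flux $A^k=(a_i^k)$ and right side $u^k$. This equation is smooth and uniformly elliptic, so $y^k\in C^\infty(B)$ [11].

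Testing with $y^k-y$ shows that $y^k$ is bounded in $H^1(B)$. Hence $\sigma^k=A^k(\nabla y^k)$ is bounded in $L^2(B)$. The same test gives

$$\int_B\big(A(\nabla y^k)-A(\nabla y)\big)\cdot\nabla(y^k-y)=\int_B(A-A^k)(\nabla y^k)\cdot\nabla(y^k-y)+\int_B(u^k-u)(y^k-y),$$

and the right side tends to $0$. By strict monotonicity, $\nabla y^k\to\nabla y$ in measure. Thus $\sigma^k\rightharpoonup\sigma$ in $L^2(B)$.

For $0\le\eta\in C_0^\infty(B)$, two integrations by parts give

$$\int\eta\sum_{i,j}\partial_j\sigma_i^k\,\partial_i\sigma_j^k=\int\Big(\eta\,(u^k)^2-2u^k\sigma^k\cdot\nabla\eta+\sum_{i,j}\eta_{x_ix_j}\sigma_i^k\sigma_j^k\Big).$$

The right side is bounded in $k$. On the left, each term

$$\partial_j\sigma_i^k\,\partial_i\sigma_j^k=(a_i^k)'(y^k_{x_i})\,(a_j^k)'(y^k_{x_j})\,(y^k_{x_ix_j})^2$$

is nonnegative. Keep the terms with $i=j$ and pass to the weak limit. ∎

**THEOREM 3.3.** Assume (B), and let $y$ be a solution in $\Omega$. Then

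$$\mathcal H^{n-2}(\Sigma)=0 .$$

In particular, $y\in C^1(\Omega)$ if $n=2$.

**PROOF.** If $g\in L^1_{loc}$, then $r^{2-n}\int_{B_r(x_0)}|g|\to0$ for $\mathcal H^{n-2}$-almost every $x_0$ [7, §2.4.3]. Take such a point for $g=\sum_i|\partial_i\sigma_i|^2$. After rescaling,

$$\partial_i\,a_i(\partial_iy_r)\to0\quad\text{in }L^2_{loc}(R^n).$$

Hence $\Delta_{te_i}a_i(\partial_iy_r)\to0$ in $L^2_{loc}$ for each $t$. The inverse of $a_i$ is uniformly continuous on $a_i([-L,L])$, so $\Delta_{te_i}\partial_iy_r\to0$ locally in measure.

Let $Y$ be a blow-up at $x_0$; one exists by the Arzelà–Ascoli theorem. Then $\Delta_{te_i}\partial_iY=0$ for all $t$ and $i$. So $Y$ is affine in each variable separately, and is therefore a polynomial. It is Lipschitz on $R^n$, hence affine. By Corollary 2.4, $x_0$ is regular. ∎

In particular, the gradient of every locally Lipschitz solution of (1.4) is continuous outside an $\mathcal H^{n-2}$-null set. When $u=0$ and all $p_i\le2$, this applies to every locally bounded weak solution, by [4].

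## 4. STRICT MONOTONICITY IS NOT SUFFICIENT

The antisymmetric part of $DA$ does not appear in the equation, but it permits degeneracies that a gradient field cannot have. Its importance for regularity was pointed out,1n a different example, in [10].

**THEOREM 4.1.** There exist a continuous, strictly monotone map $A:R^2\to R^2$ and a locally Lipschitz function $y$ on $R^2$ such that $\operatorname{div}A(\nabla y)\in L^\infty(R^2)$ and $\Sigma$ has positive area. Consequently, $y$ is differentiable at some points of $\Sigma$.

**PROOF.** We use fields of the form

$$A(\xi)=\big(\xi_1+P_{\xi_1}(\xi),\ h(\xi_2)-P_{\xi_2}(\xi)\big). \tag{4.1}$$

The symmetric part of $DA$ is $\operatorname{diag}(1+P_{\xi_1\xi_1},\,h'-P_{\xi_2\xi_2})$. In this proof, $C$ denotes absolute constants.

**STEP 1.** We first describe an elementary *move* from $\xi$ to $\xi'\ne\xi$ with *tolerance* $d>0$, on a disc of radius $r$. Center the disc at $0$ and put $\zeta=\xi'-\xi$. Mollify the function

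$$\big(\min\{d(r/2-|x|),\ \zeta\cdot x\}\big)_+$$

at the scale $r'=rd/(8(d+|\zeta|))$. The result $\varphi$ is smooth and compactly supported in the disc, and has these properties:

- $\xi+\nabla\varphi$ lies in the convex hull of $\xi'$ and $\overline B_d(\xi)$;
- $\xi+\nabla\varphi=\xi'$ on a disc of radius $r'$;
- $|D^2\varphi|\le C(d+|\zeta|)^2/(rd)$.

**STEP 2.** Fix an interval $I$ of length $5\delta\le1$ on the $\xi_2$-axis, and a disc in the $x$-plane. Translate $\xi_2$ so that $I=(-2\delta,3\delta)$. Take an integer $N\ge1/\delta$, and put $c_j=(j-\frac12)/N$ for $j\in Z$, $d_0=1/(10N)$ and $V_0^+=(0,\delta/2)$.

We choose $d_0\ge d_1\ge\dots\ge d_N>0$ below. They determine the points

$$V_j^\pm=(c_j\pm2d_j,\ s_j),\qquad s_j=\begin{cases}2d_j,&j\text{ even},\\ \delta-2d_j,&j\text{ odd}.\end{cases}$$

For $j=1,\dots,N$ we make two moves. Each is made on the disc of constant gradient left by the preceding move; the very first is made on the given disc.

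First, *transfer* from $V_{j-1}^+$ to $V_j^-$ with tolerance $d_{j-1}/2$. The distance moved is at most $1$. So the new disc has radius at least some $r_j>0$ which does not depend on $d_j$. Choose $d_j=\min\{d_{j-1},r_j\}$.

Second, *cross* from $V_j^-$ to $V_j^+$ with tolerance $d_j/2$. For this move, $|D^2\varphi|\le Cd_j/r_j\le C$.

Let $\varphi$ now be the sum of all these moves, and put $\Xi=V_0^++\nabla\varphi$. Set $d_j=d_0$ for $j\notin\{1,\dots,N\}$. The construction has three properties.

(i) Everywhere $d_N<\Xi_2<\delta-d_N$, and $\Xi_1\ge1/2$ on some disc.

(ii) The inequality $|\Xi_1-c_j|<d_j$ holds only at points whose last move is the $j$-th crossing. There $|D^2\varphi|\le C$.

(iii) At those points, $\Xi_2\le3d_j$ if $j$ is even, and $\delta-\Xi_2\le3d_j$ if $j$ is odd.

**STEP 3.** We construct the flux in the strip $R\times I$. For $l=0,1$, consider the convex, piecewise affine function

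$$\tfrac12s^2-\tfrac12\operatorname{dist}\big(s,\{c_j:j\not\equiv l\ (\mathrm{mod}\ 2)\}\big)^2 .$$

Its slope jumps by $2/N$ at each $c_j$ with $j\equiv l$. Round each corner within $(c_j-d_j,c_j+d_j)$ by an even mollifier. Then subtract $s^2/2$ and a constant, to obtain a smooth $g_l$ with $g_l(0)=0$.

We have $|g_l|\le N^{-2}$ and $|g_l'|\le2/N$. The function $\alpha_l=1+g_l''$ satisfies $0\le\alpha_l\le C/(Nd_j)$ on $(c_j-d_j,c_j+d_j)$ for $j\equiv l$, and vanishes elsewhere.

Let $\tau_0$ and $\tau_1$ be even mollifications, at scale $d_N$, of $(1-|s-\delta|/\delta)_+$ and $(1-|s|/\delta)_+$. They are nonnegative and compactly supported in $I$, and $\tau_0+\tau_1\le1$. On $[d_N,\delta-d_N]$ they equal $s/\delta$ and $1-s/\delta$.

Choose $0<\epsilon\le\delta$ with $\epsilon|D^2\varphi|\le1$. Define

$$P(\xi)=(1-\epsilon)\sum_{l}\tau_l(\xi_2)\,g_l(\xi_1),\qquad h'=\epsilon+N^{-2}\big(|\tau_0''|+|\tau_1''|\big)\ \text{ on }I .$$

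These definitions give

$$1+P_{\xi_1\xi_1}\ge\epsilon,\qquad h'-P_{\xi_2\xi_2}\ge\epsilon,\qquad|\nabla P|\le C\delta,\qquad\int_Ih'\le C\delta. \tag{4.2}$$

By (i), the field (4.1) is smooth near the range of $\Xi$, and

$$\operatorname{div}A(\Xi)=\epsilon\sum_i\varphi_{x_ix_i}+(1-\epsilon)\sum_l\tau_l(\Xi_2)\,\alpha_l(\Xi_1)\,\varphi_{x_1x_1}.$$

Suppose that $\alpha_l(\Xi_1)\ne0$. Then $|\Xi_1-c_j|<d_j$ for some $j\equiv l$, and (iii) gives $\tau_l\alpha_l\le C/(N\delta)\le C$. Using (ii), we conclude that

$$|\operatorname{div}A(\Xi)|\le C. \tag{4.3}$$

**STEP 4.** Let $K\subset[0,1]$ be a Cantor set of positive measure. Denote its bounded complementary intervals by $I_k$, $k\ge1$, and their midpoints by $\omega_k$. Carry out Steps 2 and 3 for each $I_k$, with a disc of radius $2^{-k-2}$. This gives $\varphi_k$, $P_k$, $\epsilon_k$, and $h'$ on $I_k$.

Put $h'=1$ outside $\bigcup I_k$. By (4.2), $h'$ is locally integrable, so a primitive $h$ is an increasing homeomorphism of $R$. Define $A$ by (4.1) with $P=\sum P_k$. The $P_k$ have disjoint supports and $\sup|\nabla P_k|\to0$, so $A$ is continuous.

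Let $\epsilon(s)=\epsilon_k$ on $I_k$, and $\epsilon(s)=1$ elsewhere. Integrate (4.2) along segments, first for finite partial sums of $P$ and then in the limit. For $\zeta\neq0$ we get

$$\big(A(\xi+\zeta)-A(\xi)\big)\cdot\zeta\ge|\zeta|^2\int_0^1\epsilon(\xi_2+s\zeta_2)\,ds>0 .$$

So $A$ is strictly monotone.

Let $\vartheta$ be the continuous generalized inverse of

$$T(\lambda)=\lambda+\sum_{k:\,h(\omega_k)<\lambda}2^{-k}.$$

It is $1$-Lipschitz, and equals $h(\omega_k)$ on an interval $H_k$ of length $2^{-k}$. Define $y_0=y_0(x_2)$ by $h(y_0')=\vartheta$. Since $g_l(0)=0$, we have $\operatorname{div}A(\nabla y_0)=\vartheta'\in[0,1]$.

In the band $R\times H_k$ the gradient of $y_0$ is $(0,\omega_k)$, which is the point $V_0^+$ for $I_k$. In each band, add to $y_0$ disjoint translates of $\varphi_k$, spaced $2^{-k}$ apart. The resulting function $y$ is locally Lipschitz.

The field $A(\nabla y)-A(\nabla y_0)$ is a sum of uniformly bounded smooth fields with disjoint compact supports. By (4.3), $\operatorname{div}A(\nabla y)$ is therefore bounded.

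Every point of $K$ is a limit of midpoints $\omega_k$, and $T$ is continuous at each point of $h(K)$. So every neighborhood of a point of $R\times T(h(K))$ contains the whole disc of one of the translates. It thus contains open sets on which $y_{x_1}=0$ and on which $y_{x_1}\ge1/2$. Hence $R\times T(h(K))\subset\Sigma$.

Finally, $\vartheta$ is $1$-Lipschitz and maps $T(h(K))$ onto $h(K)$, so

$$|T(h(K))|\ge|h(K)|=|K|>0 .$$

The last assertion of the theorem follows from Rademacher's theorem. ∎

This example uses a nonzero right side and a flux which is not a gradient. It leaves open whether (1.3) is needed when $A=\nabla F$, or when $u=0$.

## 5. THE CONTROL PROBLEM

Let $\Omega$ be bounded and convex, with boundary $\Gamma$. Let $U$ be a nonempty closed convex subset of $L^2(\Omega)$ which is bounded in $L^\infty(\Omega)$. As in [9] (see also [1]), consider the minimization of $G(y)+\Phi(u)$, here over $u\in U$, subject to

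$$-\sum_{i=1}^n\big(a_i(y_{x_i})\big)_{x_i}=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma. \tag{5.1}$$

We assume that $G:C(\overline\Omega)\to R$ is lower semicontinuous, and that $\Phi:L^2(\Omega)\to R$ is convex and continuous. In this setting the Lipschitz bound is automatic, and neither a growth rate nor strong monotonicity is required.

**THEOREM 5.1.** Assume (B), and $a_i(R)=R$ for each $i$. Then:

1) For every $u\in U$, problem (5.1) has exactly one Lipschitz solution $y_u$. Its Lipschitz constant is bounded independently of $u$, and its singular set is $\mathcal H^{n-2}$-null.

2) If $u_k\rightharpoonup u$ in $L^2(\Omega)$ with $u_k\in U$, then $y_{u_k}\to y_u$ uniformly. At every regular point $x$ of $y_u$,

$$\lim_{r\to0}\ \limsup_{k\to\infty}\ \|\nabla y_{u_k}-\nabla y_u(x)\|_{L^\infty(B_r(x))}=0 .$$

3) An optimal control exists.

**PROOF.** We may assume that $a_i(0)=0$. Let $d=\operatorname{diam}\Omega$, and let $|u|\le\Lambda$ for $u\in U$. Choose $L_0>0$ with $\nu\cdot A(L_0\nu)\ge\Lambda d$ for all unit vectors $\nu$. Then choose $L$ with

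$$a(L)\ge a(L_0)+(\Lambda+1)d$$

for each of the $2n$ functions $a$ of Section 2.2. Continue each $a_i$ with slope $1$ outside $[-L,L]$. The modified problem has a unique solution $y\in H_0^1(\Omega)$.

Let $\{\nu\cdot(x-x_0)>0\}$ be a supporting half-space of $\Omega$ at $x_0\in\Gamma$. Define $\phi$ on $[0,d]$ by $\phi(0)=0$ and $\nu\cdot A(\phi'(r)\nu)=\Lambda(d-r)$. Then $0\le\phi'\le L_0$, and $\phi(\nu\cdot(x-x_0))$ is a supersolution. A subsolution is obtained in the same way. By comparison,

$$|y|\le L_0\operatorname{dist}(\cdot,\Gamma).$$

Now define $\Psi$ and $W$ as in Lemma 2.2, with $b(s)=a(L_0)+(\Lambda+1)(d-s)$, on the convex domain

$$D=\{(x,s):s>0,\ x\in\Omega,\ x+se\in\Omega\}.$$

Since $\Psi(s)\ge L_0s$, the boundary estimate gives $W_+\in H_0^1(D)$. So (2.2), (2.8) and (2.9) apply without a cutoff, and yield

$$2(\Lambda+1)\iint_DW_+\le\iint_DW_+\,\Delta_{se}u\le2\Lambda\iint_DW_+ .$$

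Hence $W\le0$, and $\partial_ey\le\Psi'(0)\le L$. Thus $y$ solves the original problem. Uniqueness follows from strict monotonicity, and Theorem 3.3 completes 1).

For 2), write $y_k=y_{u_k}$ and $y=y_u$. The sequence $y_k$ is precompact in $C(\overline\Omega)$, so

$$\int_\Omega\big(A(\nabla y_k)-A(\nabla y)\big)\cdot\nabla(y_k-y)=\int_\Omega(u_k-u)(y_k-y)\to0 .$$

Therefore $\nabla y_k\to\nabla y$ in measure, and $y_k\to y$ uniformly. Let $x$ be regular for $y$, and let $\epsilon>0$. For fixed small $r$ and all large $k$, the rescaled function $(y_k)_r$ is within $\delta$ of the linear function with slope $\nabla y(x)$ in $B_2$. Theorem 2.3 gives $|\nabla y_k-\nabla y(x)|\le\epsilon$ a.e. on $B_r(x)$.

Assertion 3) follows from 2), the weak compactness of $U$, and lower semicontinuity. ∎
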